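\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Toe}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Optimal Second-Moment Regret Bound\\ for Decentralized Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
The regret of an adaptive gradient method is usually bounded by a function of the second moments of the observed gradients. Nazari, Tarzanagh and Michailidis brought bounds of this type to networks in their work on \textsc{Dadam}. We determine how far such bounds can be lowered, over all algorithms, on every connected network, and with the exact leading constant. A bound $F$ is attainable if and only if $F\ge\gamma\sqrt{\Phi}$. Here $\gamma=1.3069\ldots$, and $\Phi$ is the largest long-run variance of a process that has at most the given second moments and whose correlations cannot be communicated in time to be used. The spectral gap plays no role. For uncorrelated agents we evaluate $\Phi$ on every graph up to logarithmic factors. The speedup that a bound can show is at most the bandwidth of the graph times the number of consecutive rounds whose gradients it compares. For the usual one-round moments, the best speedup with $n$ agents is $1$ on a path, of order $\sqrt n$ on a square grid, and of order $n/\log n$ on a bounded-degree expander.

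\medskip\noindent
Data-dependent regret. Decentralized online learning. Lower bounds. Graph bandwidth.

\section{Introduction}

Online gradient descent has regret $O(\sqrt T)$ on Lipschitz convex losses \cite{zink}. Adaptive methods \cite{adagrad,ms10} replace $\sqrt T$, coordinate by coordinate, with the root of the sum of the squared gradients, which is much smaller on sparse data. For one learner on an interval, even the best constant is understood. Harvey, Liaw, Perkins and Randhawa \cite{harvey} showed that optimal anytime regret is governed by the number $\gamma=1.3069\ldots$, which comes from Brownian exit times across a square-root boundary \cite{breiman,shepp,davis}.

On a network, regret is measured in two ways. If each agent is evaluated on the average loss of all agents, the worst-case dependence on the spectral gap is known up to logarithms \cite{wan}; see \cite{qiu} for an extension to feedback delays. If each agent pays only its own loss, then $O(\sqrt T)$ regret requires no communication, and the question is how much cooperation can add. Cesa-Bianchi, Cesari and Monteleoni \cite{coop} study this question when only some agents are active. Hsieh, Iutzeler, Malick and Mertikopoulos \cite{hsieh}, building on work on delayed feedback \cite{ms14}, bound regret by products of gradients that were unavailable to one another. Van der Hoeven, Hadiji and van Erven \cite{joint} adapt to the best partition of the graph from a given family. These works give particular guarantees. They do not describe the set of all possible ones.

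Nazari, Tarzanagh and Michailidis \cite{dadam} use the second notion of regret for their adaptive method \textsc{Dadam}. The bound stated in their Theorem~5 contains a term of order
\begin{equation}\label{eq:source}
\frac{\sqrt{\log T}}{1-\sigma_2(W)}\sum_{d=1}^p\|g_{1:T,d}\|
\end{equation}
and a term that grows linearly with the path length of the comparator. Here $1-\sigma_2(W)$ is the spectral gap of the mixing matrix, and $\|g_{1:T,d}\|^2$ adds up the squared $d$-th gradient coordinates of all agents. In a nonconvex setting, they also argue that $n$ agents reduce the effect of noise by a factor $\sqrt n$. Chen, Karimi, Zhao and Li \cite{chen} later showed that \textsc{Dadam} can miss stationary points, and we do not rely on its analysis. We ask what the best bound of the kind \eqref{eq:source} is, whichever algorithm attains it.

Removing the prefactor does not answer this. A central learner would pay only for the \emph{average} gradient, and so would profit when the agents' gradients cancel. A network can exploit only part of this cancellation. For example, place the agents on a path and give agent $i$ the gradient $\epsilon_{t-i}$ in round $t$, where the $\epsilon_s$ are independent signs. In each round the gradients look like independent noise. Yet all agents follow one random walk, and none can be told its next step in time.

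In this paper, we allow the bound to depend on all second moments of the gradients, across agents and across any fixed number $k$ of consecutive rounds. Our contributions are as follows.
\begin{itemize}
\item[-] Theorem~\ref{thm:lower} shows that no algorithm has a bound below $\gamma\sqrt{\Phi_k}$ at any moment matrix. The function $\Phi_k$ is the value of a finite-dimensional convex program defined by the distances in the graph.
\item[-] Theorem~\ref{thm:upper} shows that every bound above $\gamma\sqrt{\Phi_k}$ is attained by an algorithm that does not know the moments in advance. The same algorithm tracks a moving comparator. Corollary~\ref{cor:one} derives exact constants; in particular, the best coefficient in \eqref{eq:source} is $\gamma/\sqrt n$ on every network.
\item[-] Theorem~\ref{thm:diag} evaluates $\Phi_k$ for uncorrelated agents on every graph, within a factor $O(\log^{5/2}n)$. Corollary~\ref{cor:speed} determines the best speedup within constant factors on rings, grids, balanced trees and expanders.
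\end{itemize}

The constant $\gamma$ and the one-learner potential come from \cite{breiman,shepp,davis,harvey}. Deriving algorithms from martingale inequalities is the Burkholder method \cite{frs}, and clipping a running sum to follow a moving comparator appears in \cite{dm}. Our certificates are dissipation inequalities in the sense of Willems \cite{willems}. The random projection in Theorem~\ref{thm:diag} is borrowed from approximation algorithms for bandwidth \cite{feige,bkrv}. The new ingredient is a duality between the correlations that a network cannot exploit and the filters that it can implement.

Section~\ref{sec:form} sets up the problem and the algorithm, Section~\ref{sec:res} states the results, and Section~\ref{sec:con} concludes. All proofs are in the Supplementary Material.

\subsection{Mathematical Preliminaries and Notations}

The network is a connected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with distances $\tau_{ij}$ and diameter $\Delta$. For $B\subseteq\mathcal V$, let $\diam B=\max_{i,j\in B}\tau_{ij}$. The bandwidth $\bw(\mathcal G)$ is the least $b$ for which the vertices can be renumbered $1,\dots,n$ so that neighbors differ by at most $b$.

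We write $\one\in\R^n$ for the all-ones vector, $J=\one\one^\top$, $\langle M,M'\rangle=\tr(M^\top M')$, and $\preceq$ for the semidefinite order. Projection onto $[-a,a]$ is denoted by $\Pi_a$. If $M$ consists of $n\times n$ blocks $M_{ab}$, then $M^{(\ell)}=\sum_{a-b=\ell}M_{ab}$. For a sequence $g_t\in\R^n$, the window $(g_{t-k+1},\dots,g_t)\in\R^{nk}$ is denoted by $g_t^{[k]}$. Finally,
\begin{equation}\label{eq:H}
H(y)=e^{y^2/2}-y\int_0^y e^{z^2/2}\,dz .
\end{equation}
This function is even and strictly decreasing on $[0,\infty)$, and $\gamma$ is its positive zero.

\section{Problem Formulation and Algorithm}\label{sec:form}

In round $t$, agent $i$ selects $x_{i,t}\in\mathcal X$ and then learns its loss $f_{i,t}$. For comparators $u_t\in\mathcal X$, let
\[
\Reg_T=\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x_{i,t})-f_{i,t}(u_t)\big),
\qquad D_{T,d}=\sum_{t=1}^{T-1}|u_{t+1,d}-u_{t,d}|.
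\]
The regret in \cite{dadam} is the case in which $u_t$ minimizes $\sum_i f_{i,t}$. The following two assumptions hold throughout.

\begin{assum}
The domain is $\mathcal X=[-1,1]^p$. The losses are convex and differentiable, with $\|\nabla f_{i,t}\|_\infty\le1$ on $\mathcal X$.
\end{assum}

\begin{assum}\label{as:info}
The point $x_{i,t}$ depends only on the losses $f_{j,s}$ with $t-s>\tau_{ij}$.
\end{assum}

Other boxes and gradient bounds follow by rescaling. Assumption~\ref{as:info} is the timing of \textsc{Dadam}, with no limit on computation or message size. We consider deterministic algorithms. Our lower bound uses linear losses, on which a randomized algorithm can be replaced by its mean.

For a coordinate $d$, let $g_{t,d}\in\R^n$ list the $d$-th entries of the gradients $\nabla f_{i,t}(x_{i,t})$, with $g_{t,d}=0$ for $t\le0$. Fix a \emph{memory} $k\ge1$ and set
\[
C_{T,d}=\sum_{t=1}^T g^{[k]}_{t,d}\big(g^{[k]}_{t,d}\big)^{\!\top},
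\qquad \|g_{1:T,d}\|^2=\sum_{t=1}^T\|g_{t,d}\|^2 .
\]
For $k=1$, $C_{T,d}$ is the Gram matrix of the agents' gradient histories.

\begin{defn}\label{def:bound}{\normalfont (Second-Moment Bound).}
A second-moment bound is a continuous function $F\ge0$ on the positive semidefinite $nk\times nk$ matrices that is nondecreasing for $\preceq$ and satisfies $F(aC)=\sqrt a\,F(C)$ for $a\ge0$. It is attainable if, for every $\varepsilon>0$, there are an algorithm and a constant $A$ such that
\begin{equation}\label{eq:attain}
\Reg_T\le\frac1n\sum_{d=1}^p\Big(F(C_{T,d})+\varepsilon\|g_{1:T,d}\|+A\Big)
\end{equation}
for all $T$, all losses and all constant comparators.
\end{defn}

With $k=1$, the function $\sqrt{\tr C}$ gives the data term of \eqref{eq:source}. Separate copies of \textsc{Adagrad} correspond to $\sum_i\sqrt{C_{ii}}$, and centralized \textsc{Adagrad} to $\sqrt{\one^\top C\one}$. Larger $k$ allows moving sums of gradients.

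\begin{defn}\label{def:fair}{\normalfont (Fair Covariance).}
Let $\Sigma_\ell=\E[\xi_{t+\ell}\xi_t^\top]$, $\ell\in\mathbb Z$, for a centered stationary Gaussian sequence $\xi_t\in\R^n$. We call $\Sigma$ fair if $[\Sigma_\ell]_{ij}=0$ whenever $|\ell|>\tau_{ij}$. Put $\Toe_k(\Sigma)=(\Sigma_{a-b})_{a,b=1}^k$ and $\phi(\Sigma)=\sum_\ell\one^\top\Sigma_\ell\one$, and define
\begin{equation}\label{eq:Phi}
\Phi_k(C)=\max\big\{\phi(\Sigma):\ \Sigma\text{ is fair and }\Toe_k(\Sigma)\preceq C\big\}.
\end{equation}
\end{defn}

A finitely supported sequence with $\Sigma_{-\ell}=\Sigma_\ell^\top$ is a stationary covariance exactly when $\Toe_L(\Sigma)\succeq0$ for all $L$. Equivalently, its spectral density $\sum_\ell\Sigma_\ell e^{-\mathrm i\ell\omega}$ is positive semidefinite for all $\omega$. Fair covariances therefore form a closed convex cone of finite dimension. The entries of a feasible $\Sigma$ are at most $\tr C$ in absolute value, so the maximum exists. The function $\Phi_k$ is concave, nondecreasing and homogeneous of degree one.

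Our algorithm is built from dual solutions of \eqref{eq:Phi}. A \emph{certificate} is a pair of matrices $Q\succ0$ of order $nk$ and $Y\succeq0$ of order $nL$, for some $L$, such that
\begin{equation}\label{eq:cert}
K_\ell:=J+Y^{(\ell)}-Q^{(\ell)}\quad\text{satisfies}\quad [K_\ell]_{ij}=0\ \text{ whenever }|\ell|\le\tau_{ij}.
\end{equation}
Padding $Y$ with zeros increases $L$ without changing $K_\ell$. We also need a link function. Given $\rho>\gamma$, take a smooth even $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\gamma]$ and vanishes on $[\rho,\infty)$. Define $h$ by
\begin{equation}\label{eq:h}
h''(y)=\frac{\chi(y)e^{y^2/2}}{I_\chi},\qquad h'(0)=0,\qquad h(0)=-\frac1{I_\chi},
\qquad I_\chi=\int_0^\infty\chi(y)e^{y^2/2}dy .
\end{equation}

\begin{algorithm}[t]
\caption{Filtered adaptive dual averaging, for one coordinate.}\label{alg}
\SetKwInOut{Input}{input}
\Input{certificates $(Q^\nu,Y^\nu)_{\nu=1}^m$ with a common $L>\max\{\Delta,k\}$ and filters $K^\nu_\ell$; numbers $\rho>\gamma$ and $\beta\ge1$}
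for $s\le0$, set $g_s=0$, $C_s=0$, $Z_s=0$, $V_s=1$ and $\pi_{\nu,s}=1/m$\;
\For{$t=1,2,\dots$ and each agent $i$}{
\If{$s=t-L\ge1$}{
$C_s=C_{s-1}+g_s^{[k]}(g_s^{[k]})^\top$ and $q_{\nu,s}=1+\langle Q^\nu,C_s\rangle$\;
$V_s=\big(\frac1m\sum_\nu q_{\nu,s}^{-\beta}\big)^{-1/\beta}$ and $\pi_{\nu,s}=q_{\nu,s}^{-\beta-1}/\sum_{\nu'}q_{\nu',s}^{-\beta-1}$\;
$Z_s=\Pi_{\rho\sqrt{V_s}}\big[Z_{s-1}+\one^\top g_s\big]$\;
}
$\widehat Z_{i,t}=Z_{t-L}+\sum_{\nu}\pi_{\nu,t-L}\sum_{\ell=1}^{L-1}\big[K^\nu_\ell g_{t-\ell}\big]_i$\;
play $x_{i,t}=-h'\big(\widehat Z_{i,t}/\sqrt{V_{t-L}}\big)$, and relay all gradients\;
}
\end{algorithm}

In Algorithm~\ref{alg}, an agent estimates the network's gradient sum by giving weight one to old gradients and special weights, possibly negative, to recent ones. By \eqref{eq:cert}, gradients that have not arrived get weight zero. Since also $L>\Delta$, Assumption~\ref{as:info} holds.

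\section{Regret Analysis}\label{sec:res}

\subsection{General Case}

The next two theorems characterize the attainable bounds on every network and for every memory.

\begin{thm}\label{thm:lower}
If a second-moment bound $F$ is attainable, then $F(C)\ge\gamma\sqrt{\Phi_k(C)}$ for all $C\succeq0$.
\end{thm}

\begin{thm}\label{thm:upper}
Let $F\ge\gamma\sqrt{\Phi_k}$ be a second-moment bound and let $\varepsilon>0$. There are inputs for Algorithm~\ref{alg} and a constant $A$, depending only on $\mathcal G$, $k$, $F$ and $\varepsilon$, such that
\[
\Reg_T\le\frac1n\sum_{d=1}^p(1+D_{T,d})\Big(F(C_{T,d})+\varepsilon\|g_{1:T,d}\|+A\Big)
\]
for all $T$, all losses and all comparator sequences. In particular, $F$ is attainable.
\end{thm}

\begin{rem}
There is no trade-off between different moment matrices. For $\eta>0$, let $F_\eta(C)=\gamma\sqrt{\Phi_k(C+\eta\tr(C)I)}$. A finite concave function is continuous on the interior of its domain, so $F_\eta$ is a second-moment bound, and it is attainable by Theorem~\ref{thm:upper}. By compactness in \eqref{eq:Phi}, $F_\eta$ decreases to $\gamma\sqrt{\Phi_k}$ at every $C$ as $\eta\downarrow0$.
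\end{rem}

\begin{cor}\label{cor:one}
For $k=1$, the following hold on every network.
\begin{itemize}
\item[(i)] $\one^\top C\one\le\Phi_1(C)\le\min\big\{(\sum_i\sqrt{C_{ii}})^2,\ (\Delta+1)\one^\top C\one\big\}$.
\item[(ii)] The bound $a\sqrt{\tr C}$ is attainable if and only if $a\ge\gamma\sqrt n$. The bound $a\sqrt{\one^\top C\one}$ is attainable if and only if $a\ge\gamma\sqrt{\Delta+1}$.
\item[(iii)] Suppose $C_{ij}=v_i^\top v_j$ with $v_i\in\R^r$, and the matrices $v_iv_i^\top$ span the symmetric $r\times r$ matrices. Then $\Phi_1(C)=\one^\top C\one$.
\end{itemize}
\end{cor}

By (ii), the prefactor in \eqref{eq:source} can be lowered to $\gamma/\sqrt n$ and no further. The factor $\sqrt{\Delta+1}$ is the classical cost of waiting $\Delta$ rounds for all feedback \cite{wo}. The condition in (iii) holds for generic vectors when $r(r+1)/2\le n$. At such matrices the optimal bound equals the centralized one, however large the diameter is.

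\subsection{Uncorrelated Case}

Suppose the gradients have the second moments of independent noise, with standard deviation $w_i>0$ at agent $i$. The moment matrix per round is then $C_w=I_k\otimes\diag(w_1^2,\dots,w_n^2)$. In this case \eqref{eq:Phi} has a geometric description.

\begin{thm}\label{thm:diag}
Let
\[
\Lambda_k(w)=\max\Big\{\sum_i w_iy_i:\ \sum_{i\in B}y_i^2\le1+\Big\lceil\frac{\diam B}{k}\Big\rceil\ \text{ for all nonempty }B\subseteq\mathcal V\Big\}.
\]
There is an absolute constant $c_0>0$ such that, for all $\mathcal G$, $k$ and $w$,
\[
\frac{c_0\,\Lambda_k(w)^2}{\log^{5/2}n}\le\Phi_k(C_w)\le\Lambda_k(w)^2 .
\]
\end{thm}

\subsubsection{When Can a Regret Bound Show Linear Speedup?}

Put $s_k=n^2/\Phi_k(I)$. If $C_{T,d}=TI$, the optimal leading term for coordinate $d$ is $\gamma\sqrt{T/s_k}$. Thus $s_k$ is the best speedup that a bound of memory $k$ can show. Isolated agents correspond to $s_k=1$ and a central learner to $s_k=n$.

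\begin{cor}\label{cor:speed}
On every network,
\begin{equation}\label{eq:speed}
\max\Big\{1,\frac{n}{1+\lceil\Delta/k\rceil}\Big\}\le s_k\le\min\{n,\ k\bw(\mathcal G)\}.
\end{equation}
If $r\ge1$ is an integer and $|\{j:\tau_{ij}<r\}|\le n/r$ for all $i$, then also $s_k\le4kn/r$. Consequently,
\[
s_k=\Theta\big(\min\{n,\ kn/\Delta\}\big)
\]
on rings, on grids of fixed dimension with equal sides, and on bounded-degree graphs of diameter $O(\log n)$.
\end{cor}

\begin{rem}
On a path, $s_1=1$ exactly. No family of bounded-degree networks has $s_1=\Omega(n)$. A square grid and a complete binary tree both have spectral gap $\Theta(1/n)$ under Metropolis weights, yet $s_1$ has order $\sqrt n$ on the first and $n/\log n$ on the second.

Truly independent noise does allow linear speedup, for instance by mini-batching \cite{dekel}. On the graphs listed in Corollary~\ref{cor:speed}, this can be deduced from a second-moment bound only if its memory is at least of the order of the diameter.
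\end{rem}

\section{Conclusion}\label{sec:con}

The function $\gamma\sqrt{\Phi_k}$ is the exact limit for second-moment regret bounds on a network. The result concerns the leading term. We choose the certificates by compactness and do not estimate their number or the constant $A$, and Algorithm~\ref{alg} sends longer messages than \textsc{Dadam}. We make no claim that the linear dependence on $D_{T,d}$ is optimal. It is open whether the logarithmic factor in Theorem~\ref{thm:diag} can be removed.

\section{Supplementary Material}

We work with one coordinate and omit the index $d$.

\subsection{Auxiliary Lemmas}

The first lemma is classical \cite{breiman,shepp}. The second is a smoothed form of the potential in \cite{davis,harvey}.

\begin{lem}\label{lem:bm}
Let $\mathsf B$ be a standard Brownian motion, let $0<c<\gamma$, and put $\vartheta_0=\inf\{t:|\mathsf B_t|\ge c\sqrt{1+t}\}$. For large $R$, the time $\vartheta=\vartheta_0\wedge R$ satisfies $\E|\mathsf B_\vartheta|\ge c\,\E\sqrt\vartheta$.
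\end{lem}
\begin{proof}
Since $H''-yH'+H=0$, It\^o's formula shows that $\sqrt{1+t}\,H(\mathsf B_t/\sqrt{1+t})$, stopped at $\vartheta_0$, is a martingale. It starts at $1$, so $H(c)\,\E\sqrt{1+\vartheta_0\wedge R}\le1$ for all $R$. As $H(c)>0$, this gives $\E\sqrt{\vartheta_0}<\infty$. By Fatou's lemma,
\[
\liminf_{R\to\infty}\E|\mathsf B_{\vartheta_0\wedge R}|\ge c\,\E\sqrt{1+\vartheta_0}>c\,\E\sqrt{\vartheta_0}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:psi}
For $v\ge1$, let $\psi(z,v)=\sqrt v\,h(z/\sqrt v)$. Then
\[
|\psi_z|\le1,\qquad \psi_{zz}\ge0,\qquad \psi_v+\tfrac12\psi_{zz}\le0,\qquad \psi(z,v)\ge|z|-\rho\sqrt v .
\]
If $|z|\ge\rho\sqrt v$, then $\psi_z=\operatorname{sign}z$ and $\psi_{zz}=0$. Moreover, $\psi_{zz}$ is bounded, and $\psi_{zzz}$, $\psi_{zv}$ and $\psi_{zzv}$ are $O(1/v)$ uniformly in $z$.
\end{lem}
\begin{proof}
By \eqref{eq:h}, $h$ is even and convex, $h'=1$ on $[\rho,\infty)$, and $h''$ is smooth with compact support. This gives everything except the third and fourth inequalities.

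The even function $h''-yh'+h$ vanishes at $0$, and its derivative is $\chi'(y)e^{y^2/2}/I_\chi\le0$ for $y\ge0$. At $y=z/\sqrt v$ it equals $2\sqrt v(\psi_v+\frac12\psi_{zz})$, which proves the third inequality.

For $y\ge\rho$ we have $h(y)=y-\gamma'$, where
\[
I_\chi\gamma'=1+\int_0^\rho y\chi(y)e^{y^2/2}dy
=\gamma\int_0^\gamma e^{y^2/2}dy+\int_\gamma^\rho y\chi(y)e^{y^2/2}dy\le\rho I_\chi .
\]
The second equality uses $H(\gamma)=0$. Convexity and symmetry now give $h(y)\ge|y|-\rho$.
\end{proof}

The next lemma connects the lower bound with the algorithm.

\begin{lem}[Duality]\label{lem:dual}
If $C\succeq0$ and $b>\Phi_k(C)$, there is a certificate with $\langle Q,C\rangle<b$.
\end{lem}
\begin{proof}
Let $\mathcal E$ be the finite-dimensional space of sequences $(\Sigma_\ell)$ with $\Sigma_{-\ell}=\Sigma_\ell^\top$ and $[\Sigma_\ell]_{ij}=0$ for $|\ell|>\tau_{ij}$. Give it the inner product $\sum_\ell\langle\Sigma_\ell,\Sigma'_\ell\rangle$. For a symmetric $M$ of order $nL$, obtain $\mathsf PM\in\mathcal E$ from $(M^{(\ell)})$ by setting the entries with $|\ell|>\tau_{ij}$ to zero. Let $\mathbf J\in\mathcal E$ have a one in every permitted position. For $\Sigma\in\mathcal E$,
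\[
\langle\mathsf PM,\Sigma\rangle=\langle M,\Toe_L(\Sigma)\rangle,\qquad\langle\mathbf J,\Sigma\rangle=\phi(\Sigma).
\]
The lemma says that $\mathbf J$ belongs to the set
\[
\mathcal U=\{\mathsf PQ-\mathsf PY:\ Q\succ0,\ \langle Q,C\rangle<b,\ Y\succeq0\text{ of order $nL$ for some $L$}\}.
\]
This set is nonempty, and it is convex because $Y$ can be padded with zeros. If $\mathbf J\notin\mathcal U$, separation gives a nonzero $\Sigma\in\mathcal E$ with
\[
\langle Q,\Toe_k(\Sigma)\rangle-\langle Y,\Toe_L(\Sigma)\rangle\le\phi(\Sigma)
\]
for all such $Q$ and $Y$. Scaling $Y$ shows that $\Toe_L(\Sigma)\succeq0$ for all $L$, so $\Sigma$ is fair. A nonzero covariance has $\Sigma_0\ne0$, so the choice $Y=0$ gives $\phi(\Sigma)>0$. Scaling $Q$ then gives $b\langle Q,\Toe_k(\Sigma)\rangle\le\phi(\Sigma)\langle Q,C\rangle$ for every $Q\succ0$. Hence $b\Sigma/\phi(\Sigma)$ is feasible in \eqref{eq:Phi}. Its value is $b>\Phi_k(C)$, a contradiction.
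\end{proof}

\begin{lem}\label{lem:diss}
Let $(Q,Y)$ be a certificate with $L\ge k$. There is a quadratic form $r$ on $\R^{nL}$ such that, for every sequence $(g_t)$ and with $r_t=r(g_t^{[L]})$,
\[
b_t:=(g_t^{[k]})^\top Qg_t^{[k]}-g_t^\top Jg_t+2\sum_{\ell=1}^{L-1}g_t^\top(K_\ell-J)g_{t-\ell}\ \ge\ r_t-r_{t-1}.
\]
\end{lem}
\begin{proof}
Write $\equiv$ for equality up to a difference $r_t-r_{t-1}$ of this kind. For a monomial $m_t=g_{i,t}g_{j,t-\ell}$ and $a,\ell\ge0$ with $a+\ell<L$, we have $m_t\equiv m_{t-a}$, as the choice $r_t=m_t+\dots+m_{t-a+1}$ shows. Shifting each monomial so that its later factor has index $t$ gives
\[
(g_t^{[k]})^\top Qg_t^{[k]}\equiv g_t^\top Q^{(0)}g_t+2\sum_{\ell\ge1}g_t^\top Q^{(\ell)}g_{t-\ell},
\]
and likewise for $Y$. By \eqref{eq:cert}, $Q^{(\ell)}+K_\ell-J=Y^{(\ell)}$ and $K_0=0$. Therefore $b_t\equiv(g_t^{[L]})^\top Yg_t^{[L]}$, and the right side is nonnegative.
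\end{proof}

The last lemma applies Fej\'er's inequality for nonnegative trigonometric polynomials.

\begin{lem}\label{lem:fejer}
Let $\xi$ have a fair covariance $\Sigma$, and put $\Omega=\sum_\ell\Sigma_\ell\succeq0$. If $z\in\R^n$ is supported on $B$, then
\[
z^\top\Omega z\le\Big(1+\Big\lceil\frac{\diam B}{k}\Big\rceil\Big)\frac1k\Var\big(z^\top(\xi_1+\dots+\xi_k)\big).
\]
\end{lem}
\begin{proof}
Let $r=\lceil\diam B/k\rceil$. The sums of $z^\top\xi_t$ over successive blocks of $k$ rounds form a stationary sequence whose correlations vanish beyond lag $r$. Its spectral density $f\ge0$ is a trigonometric polynomial of degree at most $r$, with $f(0)=k\,z^\top\Omega z$. The average of $f$ over the $r+1$ points $2\pi a/(r+1)$ is its constant term, which is the variance of a block. So $f(0)$ is at most $r+1$ times this variance.
\end{proof}

We also use the Fej\'er kernel $\mathcal F_r(\omega)=r^{-1}|\sum_{a=1}^re^{\mathrm ia\omega}|^2$. It has degree $r-1$ and constant term $1$, and $0\le\mathcal F_r\le\mathcal F_r(0)=r$.

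\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\Sigma$ attain \eqref{eq:Phi}; we may assume $\phi=\phi(\Sigma)>0$. Let $\xi$ be the corresponding Gaussian sequence, and put $S_t=\sum_{s=1}^t\one^\top\xi_s$. Fix $\varepsilon>0$ and an algorithm satisfying \eqref{eq:attain}. Fix $0<c<\gamma$, and take $R$ and $\vartheta$ from Lemma~\ref{lem:bm}. For a large integer $N$, use linear losses in the first coordinate, with slopes and horizon
\[
g_{i,t}=\Pi_1\big[N^{-1/4}\xi_{i,t}\big],\qquad
T_N=\Delta+\min\Big\{\lceil RN\rceil,\ \inf\big\{t\ge1:|S_t|\ge c\sqrt{\phi\cdot(N+t)}\big\}\Big\}.
\]

The event $\{T_N\ge t\}$ is determined by the $\xi_s$ with $s<t-\Delta$. Thus this event and $x_{i,t}$ are both functions of the variables $\xi_{j,s}$ with $t-s>\tau_{ij}$. By fairness and joint Gaussianity, $\xi_{i,t}$ is independent of that family. Since $g_{i,t}$ is an odd function of $\xi_{i,t}$,
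\[
\E\sum_{t\le T_N}\sum_i g_{i,t}x_{i,t}=0 .
\]
Inequality \eqref{eq:attain} holds for every loss sequence and horizon. Applying it at $T_N$ with the better of the comparators $\pm1$ gives
\begin{equation}\label{eq:low}
\E\Big|\sum_{t\le T_N}\one^\top g_t\Big|\le\E\big[F(C_{T_N})+\varepsilon\|g_{1:T_N}\|\big]+pA .
\end{equation}

We divide by $N^{1/4}$ and let $N\to\infty$. With probability tending to one, no slope is clipped before the horizon. The sequence $\one^\top\xi_t$ is stationary and $\Delta$-dependent, with long-run variance $\phi>0$. For such sequences, $S_{\lfloor Nt\rfloor}/\sqrt{\phi N}$ converges in law to $\mathsf B$ on bounded intervals \cite[Theorem~20.1]{bill}. The time $\vartheta$ is an almost surely continuous function of the Brownian path, because the path crosses the boundary immediately after reaching it. Also, the law of large numbers gives
\[
\max_{t\le\lceil RN\rceil+\Delta}\frac1N\Big\|\sum_{s=1}^t\xi_s^{[k]}(\xi_s^{[k]})^\top-t\,\Toe_k(\Sigma)\Big\|\to0\quad\text{almost surely}.
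\]
The first $k-1$ windows and the last $\Delta$ rounds are negligible. Hence, in law,
\[
N^{-1/4}\sum_{t\le T_N}\one^\top g_t\to\sqrt\phi\,\mathsf B_\vartheta,\qquad
N^{-1/2}C_{T_N}\to\vartheta\,\Toe_k(\Sigma),\qquad
N^{-1/2}\|g_{1:T_N}\|^2\to\vartheta\tr\Sigma_0 .
\]
Continuity and homogeneity give $F(C)^2=O(\tr C)$. The rescaled variables on the right of \eqref{eq:low} are therefore bounded in $L^2$, and their expectations converge. With Fatou's lemma on the left, we obtain
\[
\sqrt\phi\,\E|\mathsf B_\vartheta|\le\Big(F(\Toe_k(\Sigma))+\varepsilon\sqrt{\tr\Sigma_0}\Big)\E\sqrt\vartheta .
\]
Lemma~\ref{lem:bm} and the monotonicity of $F$ give $c\sqrt\phi\le F(C)+\varepsilon\sqrt{\tr\Sigma_0}$. Let $c\uparrow\gamma$ and $\varepsilon\downarrow0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Inputs.} Fix $\delta>0$. For each $C\succeq0$ of trace one, Lemma~\ref{lem:dual} gives a certificate with $\langle Q,C\rangle<F(C)^2/\gamma^2+\delta$. Since $F$ is continuous, this inequality persists near $C$. By compactness and homogeneity, finitely many certificates satisfy
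\[
\min_{\nu\le m}\langle Q^\nu,C\rangle\le F(C)^2/\gamma^2+\delta\tr C\qquad\text{for all }C\succeq0 .
\]
Take $\rho=\gamma+\delta$, and take $\beta\ge1$ with $m^{1/\beta}\le1+\delta$. Since $V_T\le m^{1/\beta}\min_\nu q_{\nu,T}$,
\begin{equation}\label{eq:VT}
V_T\le(1+\delta)\big(1+F(C_T)^2/\gamma^2+\delta\tr C_T\big).
\end{equation}

\emph{Slow variables.} The power mean $V$ is concave and increasing in $(q_\nu)$. Its partial derivatives $m^{-1}(V/q_\nu)^{\beta+1}$ are bounded and proportional to $\pi_\nu$. They sum to at least one, by Jensen's inequality. Therefore
\begin{equation}\label{eq:dV}
V_t-V_{t-1}\ge\sum_\nu\pi_{\nu,t}\,(g_t^{[k]})^\top Q^\nu g_t^{[k]} .
\end{equation}
From now on, implied constants depend only on $n$ and the inputs. Put
\begin{gather*}
G_t=\one^\top g_t,\qquad c_t=Z_{t-1}+G_t-Z_t,\qquad \lambda_t=\psi_{zz}(Z_t,V_t)\ge0,\\
N_t=1+\sum_{s\le t}\|g_s\|^2,\qquad e_t=\sum_{s=t-2L}^t\|g_s\|^2 .
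\end{gather*}
Then $e_t=O(1)$, $V_t-V_{t-L}=O(e_t)$ and
\begin{equation}\label{eq:log}
\sum_{t=1}^T\frac{e_t}{N_t}\le(2L+1)\sum_{t=1}^T\frac{N_t-N_{t-1}}{N_t}\le(2L+1)\log N_T .
\end{equation}
As $V_t$ is nondecreasing, $Z_t$ lies between $Z_{t-1}$ and $Z_{t-1}+G_t$. So $|c_t|$ and $|Z_t-Z_{t-1}|$ are at most $|G_t|$. Because $Q^\nu\succ0$, the numbers $q_{\nu,s}$ and $V_s$ are within constant factors of $N_t$ when $|s-t|\le L$. For these $s$, the definition of $\pi$ and Lemma~\ref{lem:psi} give
\begin{equation}\label{eq:slow}
|\pi_{\nu,s}-\pi_{\nu,t}|=O(1/N_t),\qquad |\lambda_s-\lambda_t|=O(1/N_t).
\end{equation}
More generally, $\psi_{zz}=\lambda_t+O(1/N_t)$ at all points with $v\ge1$ within distance $O(1)$ of $(Z_t,V_t)$.

\emph{One round.} Let $\Psi_t=\psi(Z_t,V_t)$ and $a_t=\psi_z(Z_{t-1},V_{t-1})$. Beyond the clipping threshold $\psi_z=\operatorname{sign}z$, so $\psi(Z_{t-1}+G_t,V_t)=\Psi_t+|c_t|$. Move from $(Z_{t-1},V_{t-1})$ to this point, first in $z$ and then in $v$. Taylor's formula and $\psi_v\le-\psi_{zz}/2$ give
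\begin{equation}\label{eq:pot}
\Psi_t+|c_t|-\Psi_{t-1}\le a_tG_t+\frac{\lambda_t}2\big(G_t^2-(V_t-V_{t-1})\big)+O(e_t/N_t).
\end{equation}
Next, $Z_{t-1}=Z_{t-L}+\sum_{\ell=1}^{L-1}(G_{t-\ell}-c_{t-\ell})$, so
\[
\widehat Z_{i,t}-Z_{t-1}=\sum_{\ell=1}^{L-1}\Big(c_{t-\ell}+\sum_\nu\pi_{\nu,t-L}\big[(K_\ell^\nu-J)g_{t-\ell}\big]_i\Big)=O(\sqrt{e_t}).
\]
If $c_{t-\ell}\ne0$, then $\lambda_{t-\ell}=0$. Hence $\lambda_tc_{t-\ell}=O(\sqrt{e_t}/N_t)$ by \eqref{eq:slow}. The point $x_{i,t}=-\psi_z(\widehat Z_{i,t},V_{t-L})$ lies in $[-1,1]$. Expanding it around $(Z_{t-1},V_{t-1})$, and using \eqref{eq:slow} to replace $\pi_{\nu,t-L}$ by $\pi_{\nu,t}$, we get
\begin{equation}\label{eq:x}
x_{i,t}=-a_t-\lambda_t\sum_\nu\pi_{\nu,t}\sum_{\ell=1}^{L-1}\big[(K_\ell^\nu-J)g_{t-\ell}\big]_i+O(\sqrt{e_t}/N_t).
\end{equation}
Multiply \eqref{eq:x} by $g_{i,t}$, sum over $i$, and add \eqref{eq:pot}. The terms $a_tG_t$ cancel. With \eqref{eq:dV}, and with $b_t^\nu$ from Lemma~\ref{lem:diss}, the result is
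\begin{equation}\label{eq:step}
\sum_i g_{i,t}x_{i,t}+|c_t|+\Psi_t-\Psi_{t-1}\le-\frac12\sum_\nu\lambda_t\pi_{\nu,t}\,b_t^\nu+O(e_t/N_t).
\end{equation}

\emph{Summation.} Fix $\nu$ and put $\mu_t=\lambda_t\pi_{\nu,t}\ge0$. In Lemma~\ref{lem:diss}, $r_0=0$ and $r_t=O(e_t)$. Summation by parts, \eqref{eq:slow} and \eqref{eq:log} give
\[
\sum_{t=1}^T\mu_tb_t^\nu\ge\mu_Tr_T-\sum_{t<T}(\mu_{t+1}-\mu_t)r_t\ge-O(1+\log N_T).
\]
Now sum \eqref{eq:step}. Since $\Psi_0<0$ and $\Psi_T\ge|Z_T|-\rho\sqrt{V_T}$,
\[
\sum_{t,i}g_{i,t}x_{i,t}+\sum_t|c_t|+|Z_T|\le\rho\sqrt{V_T}+O(1+\log N_T).
\]
For comparators $u_t\in[-1,1]$, another summation by parts gives
\begin{align*}
-\sum_tu_tG_t&=-u_TZ_T+\sum_{t<T}(u_{t+1}-u_t)Z_t-\sum_tu_tc_t\\
&\le|Z_T|+\rho D_T\sqrt{V_T}+\sum_t|c_t| .
\end{align*}
Adding the last two inequalities, we obtain
\[
\sum_{t,i}g_{i,t}(x_{i,t}-u_t)\le\rho(1+D_T)\sqrt{V_T}+O(1+\log N_T).
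\]

Finally, $\tr C_T\le k\|g_{1:T}\|^2$, and $F(C)/\sqrt{\tr C}$ is bounded by a constant that does not depend on $\delta$. So for small $\delta$, \eqref{eq:VT} gives $\rho\sqrt{V_T}\le F(C_T)+\frac\varepsilon2\|g_{1:T}\|+2$. With $\delta$ fixed, the term $O(1+\log N_T)$ is at most $\frac\varepsilon2\|g_{1:T}\|$ plus a constant. By convexity, $n\,\Reg_T$ is at most the sum of these linearized regrets over the coordinates.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:one}}
\begin{proof}
(i) Independent vectors with covariance $C$ are fair, which gives the lower bound. For a feasible $\Sigma$, we have $\Omega\succeq0$ and $\Omega_{ii}=[\Sigma_0]_{ii}\le C_{ii}$. This gives the first upper bound. The second is Lemma~\ref{lem:fejer} with $z=\one$.

(ii) By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to show that $\Phi_1(C)\le n\tr C$ and $\Phi_1(C)\le(\Delta+1)\one^\top C\one$, both of which follow from (i), are sharp. The first is an equality at $C=J$. For the second, take two agents at distance $\Delta$ and set all other agents to zero. Give the pair the spectral density
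\[
\begin{pmatrix}1&f\\ f&1\end{pmatrix},\qquad f=\frac{2\mathcal F_{\Delta+1}}{\Delta+1}-1\in[-1,1].
\]
This is fair, with $\phi=4$ and $\one^\top\Sigma_0\one=4/(\Delta+1)$. Take $C=\Sigma_0$.

(iii) Let $U$ have rows $v_i^\top$, so that $C=UU^\top$. If $\Sigma_0\preceq C$, then $\xi_t$ lies in the range of $U$, and $\Sigma_\ell=UM_\ell U^\top$ for some matrices $M_\ell$. For $\ell\ne0$, fairness gives $v_i^\top M_\ell v_i=0$ for all $i$. The spanning condition then gives $M_\ell+M_\ell^\top=0$, so $\one^\top\Sigma_\ell\one=0$. Hence $\phi(\Sigma)=\one^\top\Sigma_0\one\le\one^\top C\one$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:diag}}
\begin{proof}
\emph{Upper bound.} Let $\Sigma$ be feasible for $C_w$, with $\phi=\one^\top\Omega\one>0$. Put $y_i=[\Omega\one]_i/(w_i\sqrt\phi)$, so that $\sum_iw_iy_i=\sqrt\phi$. Given $B$, let $z_i=y_i/w_i$ on $B$ and $z_i=0$ elsewhere. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:fejer},
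\[
\Big(\sum_{i\in B}y_i^2\Big)^2=\frac{(z^\top\Omega\one)^2}{\phi}\le z^\top\Omega z
\le\Big(1+\Big\lceil\frac{\diam B}{k}\Big\rceil\Big)\sum_{i\in B}y_i^2 .
\]
Thus $y$ is feasible for $\Lambda_k(w)$, and $\phi\le\Lambda_k(w)^2$.

\emph{Lower bound.} Implied constants are absolute in this part. By Bourgain's theorem \cite{bourgain}, there are points $v_i$ in a Euclidean space with
\[
\tau_{ij}/O(\log n)\le\|v_i-v_j\|\le\tau_{ij}.
\]
Let $\zeta$ be a standard Gaussian vector and put $\theta_i=\zeta^\top v_i/\sqrt{6\log n}$. By a union bound, the event that $|\theta_i-\theta_j|\le\tau_{ij}$ for all $i,j$ has probability at least $1-n^2n^{-3}\ge1/2$. Condition on this event, and put $\kappa_i=\lfloor\theta_i\rfloor$. Distances are integers, so $|\kappa_i-\kappa_j|\le\tau_{ij}$.

If $|\kappa_i-\kappa_j|<k$, then $|\theta_i-\theta_j|<k$. Conditioning at most doubles probabilities, so bounding the Gaussian density gives, for $i\ne j$,
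\begin{equation}\label{eq:coll}
p_{ij}:=\Pr(|\kappa_i-\kappa_j|<k)\le\min\Big\{1,\frac{O(k\log^{3/2}n)}{\tau_{ij}}\Big\}
=O\Big(\frac{\log^{3/2}n}{\lceil\tau_{ij}/k\rceil}\Big).
\end{equation}
Also set $p_{ii}=1$.

Let $y\ge0$ attain $\Lambda_k(w)$, and let $\epsilon_t$ be independent standard Gaussian variables. For each value of $\kappa$, the process
\begin{equation}\label{eq:shift}
\xi_{i,t}=w_iy_i\,\epsilon_{t-\kappa_i}
\end{equation}
is fair, because agents $i$ and $j$ are correlated only at lag $\kappa_i-\kappa_j$. Its long-run variance is $(\sum_iw_iy_i)^2$. Averaging these covariances over $\kappa$ gives a fair $\Sigma$ with $\phi(\Sigma)=\Lambda_k(w)^2$.

For $z\in\R^{nk}$, apply $2(w_iz_{i,a}y_j)(w_jz_{j,b}y_i)\le(w_iz_{i,a}y_j)^2+(w_jz_{j,b}y_i)^2$ to obtain
\begin{align*}
z^\top\Toe_k(\Sigma)z&=\sum_{i,j}\sum_{a,b=1}^k w_iy_iz_{i,a}\,w_jy_jz_{j,b}\Pr(a-\kappa_i=b-\kappa_j)\\
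&\le\Big(\max_i\sum_jy_j^2p_{ij}\Big)\,z^\top C_wz .
\end{align*}
Fix $i$, and divide the other agents into the $O(\log n)$ shells $B_a=\{j:2^a\le\lceil\tau_{ij}/k\rceil<2^{a+1}\}$. A nonempty shell has $1+\lceil\diam B_a/k\rceil\le2^{a+2}$, so $\sum_{j\in B_a}y_j^2\le2^{a+2}$. Together with \eqref{eq:coll} and $y_i\le1$, this gives $\sum_jy_j^2p_{ij}=O(\log^{5/2}n)$. Dividing $\Sigma$ by this factor makes it feasible for $C_w$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:speed}}
\begin{proof}
The constraints for singletons give $\Lambda_k(\one)\le n$. The constraint for $B=\mathcal V$ gives $\Lambda_k(\one)^2\le n(1+\lceil\Delta/k\rceil)$. The lower bound in \eqref{eq:speed} now follows from Theorem~\ref{thm:diag}.

Independent noise gives $s_k\le n$. The Cauchy--Schwarz inequality gives $\Toe_k(\Sigma)\preceq k\,I_k\otimes\Sigma_0$, and hence $s_k\le ks_1$. It remains to bound $s_1$.

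Number the vertices so that neighbors differ by at most $b=\bw(\mathcal G)$. Use \eqref{eq:shift} with $w_i=y_i=1$ and $\kappa_i=\lceil i/b\rceil$. The shifts of neighbors differ by at most one, so the process is fair, with $\phi=n^2$. The matrix $\Sigma_0$ is block diagonal, with all-ones blocks of order at most $b$. Thus $\Sigma_0\preceq bI$, and $s_1\le b$.

For the second bound we may assume $r\ge2$. Let $M_{ij}=1$ if $\tau_{ij}<r$, and $M_{ij}=0$ otherwise. The row sums of $M$, and hence its operator norm, are at most $n/r$. Consider the spectral density
\[
I+\frac{\mathcal F_r(\omega)-1}{2n}\,(J-M).
\]
It is positive semidefinite, because $(\mathcal F_r-1)J\succeq-nI$ and $(\mathcal F_r-1)M\preceq nI$. Its entries are constant where $\tau_{ij}<r$ and have degree $r-1$ elsewhere, so it is fair. It has $\Sigma_0=I$ and
\[
\phi\ge n+\frac{r-1}{2n}\Big(n^2-\frac{n^2}{r}\Big)\ge\frac{nr}{4}.
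\]
Hence $s_1\le4n/r$.

A ring has bandwidth at most $2$. A grid with side $m$ in fixed dimension has bandwidth at most $n/m$ and diameter $\Theta(m)$. If all degrees are at most $q\ge2$, then $|\{j:\tau_{ij}<r\}|\le q^r$, so we may take $r=\max\{1,\lfloor\frac12\log_qn\rfloor\}$. In each listed family $s_1=O(n/\Delta)$. The bound $s_k\le\min\{n,ks_1\}$ then matches the lower bound in \eqref{eq:speed}.
\end{proof}

\end{document}
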